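# The Price of Interpretability in Adaptive Fuzzy Filtering With Unknown Grid Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**—How many fuzzy sets must an adaptive filter hold in order to be robust when the true membership functions are unknown? We study this question for bounded Takagi–Sugeno grid models with $n$ quantized inputs, constant or multi-affine consequents, and $k_i$ unknown cuts on input $i$. The filter is deterministic and must commit, before each input arrives, to a grid model of the same order with $m_i$ cuts on input $i$. Let $\rho=\sum_i k_i/(m_i+1)$. For $\rho<1$, LMS combined with a multiplicative update of the partition has energy gain arbitrarily close to $1/(1-\rho)$. Its additive constant is independent of the horizon and logarithmic in the number of quantization levels. Among gains that hold for every number of levels, $1/(1-\rho)$ is exactly optimal for one input, and asymptotically optimal for several inputs as all $k_i$ grow. When $k_i=k$ and $m_i=m$, a finite gain of this kind exists if and only if $m\ge nk$, for every $n$ and $k$. In particular, with two or more inputs, no such filter of the same size as the true model is robust uniformly in the quantization.

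**Index Terms**—Adaptive filtering algorithms, energy gain, interpretability, lower bounds, Sugeno fuzzy models.

## I. INTRODUCTION

A fuzzy filter is often chosen because its rule base can be inspected while it runs. It should therefore hold a small, readable model at every instant, and it should not amplify disturbances. We determine when these two requirements are compatible.

Suppose that data are generated by

$$y(j)=f(x(j))+v_j,$$

where both the consequents and the membership functions of $f$ are unknown. No assumption is made on the order of the inputs or on the disturbances $v_j$. The filter forms a model $h_j$ from the data before time $j$, and its a priori error is $e_j=f(x(j))-h_j(x(j))$. It *achieves gain* $\gamma$ on a class of models if, for some constant $C$,

$$\sum_{j=1}^T e_j^2\le\gamma\sum_{j=1}^T v_j^2+C \tag{1}$$

for every $f$ in the class, every $T$, and all signals.

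For linear models, LMS achieves the optimal gain $1$ [2], as does its $p$-norm version [3]. Kumar, Stoll, and Stoll [1] extended this analysis to interpretable Sugeno models. Their theorem compares the filter with a model that uses the filter's own current membership functions, so an error in those functions counts as disturbance. It does not give (1), although $e_j$ is the error measured in their first simulation. For nonlinear models, backpropagation is locally $H^\infty$ optimal [4], while the globally optimal estimators of [5] are infinite dimensional.

Learning theory offers related results. Discretized geometric concepts can be learned from equivalence queries [6]. For binary labels without noise, learnability with restricted hypotheses is characterized by the Littlestone dimension and the dual Helly number [7]. Piecewise polynomial signals can be predicted by aggregating over dyadic rectangles [8], and horizon-free bounds are known for noise-free regression [9]. The predictors in [8] and [9] are not required to be small grid models.

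To our knowledge, the following questions have remained open.

1) Can a filter that always holds a small grid model satisfy (1) when the true partition is unknown?
2) How many fuzzy sets per input does it need?
3) What is the best gain for a given number of fuzzy sets?

We treat quantized inputs and ask for gains that hold however fine the quantization is. Section II gives an algorithm, and Section III uses it to answer the first question. Section IV answers the second exactly when all inputs have the same budget. It answers the third exactly for one input, and asymptotically in the size of the true model for several inputs. Remarks and a conclusion follow.

## II. ADAPTIVE FUZZY ALGORITHM

### A. Models and Optimal Gain

Inputs lie in $X_N=\{0,1,\dots,N\}^n$. On each axis, *gap* $g\in\{1,\dots,N\}$ lies between $g-1$ and $g$. A grid selects some gaps on each axis as *cuts*. The cuts divide the axis into intervals, and products of intervals are *cells*. A gap is *inside* an interval if both of its endpoints belong to that interval.

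A *grid model of order* $d\in\{0,1\}$ is a function on $X_N$ that, on each cell of some grid, is a polynomial of degree at most $d$ in each variable. It is a Takagi–Sugeno model with one fuzzy set per interval and one rule per cell. Zero-order Sugeno models with overlapping triangular or trapezoidal partitions, including the trapezoidal models of [1], are grid models of order $1$ (see the Appendix).

Let $\mathcal F_d(\mathbf k)$ be the class of order-$d$ grid models with $|f|\le1$ and at most $k_i\ge1$ cuts on axis $i$. Let $\Gamma_N(\mathbf k,\mathbf m)$ be the infimum of the gains achieved on $\mathcal F_d(\mathbf k)$ by deterministic filters whose models $h_j$ have order $d$ and at most $m_i$ cuts on axis $i$. Their memory and computation are unrestricted. Put

$$\Gamma=\sup_N\Gamma_N,\qquad \rho=\sum_{i=1}^n\frac{k_i}{m_i+1}.$$

The filter and the constant $C$ may depend on $N$.

### B. The Algorithm

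On each cell we write $h(x)=G(x)^T\alpha$. For $d=0$, $G=1$. For $d=1$, $G(x)$ lists the weights of multi-affine interpolation from the corners of the cell. In both cases the entries of $G(x)$ are nonnegative and sum to one.

Choose a step size $0<\mu<1/3$ and set

$$K=2^{dn}\prod_i(m_i+1),\qquad \Lambda=\frac{4K}{\mu^2},\qquad \eta=\frac{\mu}{2\Lambda}.$$

Every gap $g$ of axis $i$ carries a weight $w_i(g)$, initially $1$. Let $W_i=\sum_gw_i(g)$. The algorithm runs in epochs, each with three steps.

1) *Place the cuts.* For $l=1,\dots,m_i$, cut axis $i$ at the first gap where the cumulative weight reaches $lW_i/(m_i+1)$. Coinciding cuts are merged. Initialize all consequent coefficients anywhere in $[-1,1]$.

2) *Adapt the consequents.* Let $[\cdot]$ denote componentwise clipping to $[-1,1]$. At time $j$, update only the cell containing $x(j)$:
$$r_j=[y(j)]-h_j(x(j)),\qquad \alpha\leftarrow[\alpha+\mu r_jG(x(j))]. \tag{2}$$
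End the epoch as soon as its sum of $r_j^2$ reaches $\Lambda$.

3) *Reweight the gaps.* For each interval $I$ of axis $i$, let $S_I$ be the sum of $r_j^2$ over the samples of the epoch with $x_i(j)\in I$. For every gap inside $I$, set
$$w_i(g)\leftarrow(1+\eta S_I)\,w_i(g). \tag{3}$$

A sample costs one cell lookup and one LMS step on at most $2^{dn}$ coefficients. A change of epoch costs $O(nN+K)$ operations. The algorithm does not use $\mathbf k$.

The idea of reweighting gaps and cutting at quantiles comes from offline array partitioning [10], which builds on [11]. A related rounding gives a factor-$n$ approximation for stabbing boxes [12]. What is added here is the coupling with LMS through the residual energy, which determines the gain.

## III. DETERMINISTIC ANALYSIS

Fix $f\in\mathcal F_d(\mathbf k)$, a grid for $f$, and a horizon $T$. Clipping $y(j)$ cannot increase $|v_j|$, so we may assume $|y(j)|\le1$. Then $r_j=e_j+v_j$ and $|r_j|\le2$.

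Call a cell of the filter *clean* if no cut of $f$ is inside any of its intervals. A sample is clean if its cell is. Let $E,V,S$ be the sums of $e_j^2,v_j^2,r_j^2$ up to time $T$. Subscripts $c$ and $u$ restrict these sums to clean and unclean samples.

**Lemma 1:** $E_c+S_c\le V_c+2\mu S+\mu\Lambda$.

*Proof:* On a clean cell, $f=G^T\alpha^*$ with all entries of $\alpha^*$ in $[-1,1]$. Let $\alpha'$ be the result of (2). Clipping does not increase the distance to $\alpha^*$, and $\|G\|\le1$. The usual LMS calculation [2], [3] gives

$$\|\alpha-\alpha^*\|^2-\|\alpha'-\alpha^*\|^2\ge2\mu r_je_j-\mu^2r_j^2=\mu\big(e_j^2+(1-\mu)r_j^2-v_j^2\big).$$

Over the clean samples of one epoch, the left side telescopes, cell by cell, to at most $4K=\mu^2\Lambda$. At most $S/\Lambda+1$ epochs have begun. Hence $E_c+(1-\mu)S_c-V_c\le\mu S+\mu\Lambda$. Since $S_c\le S$, the lemma follows. ∎

**Lemma 2:** If $\rho<1$ and $\kappa=\sum_ik_i$, then

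$$S_u\le(\rho+\mu)S+\frac{4\kappa\Lambda\ln N}{\mu}.$$

*Proof:* For the analysis, apply (3) to the last, unfinished epoch as well. By step 1, the gaps inside any interval of axis $i$ have total weight at most $W_i/(m_i+1)$. An epoch with residual energy $S'$ therefore multiplies $W_i$ by at most $1+\eta S'/(m_i+1)$. At the end,

$$\ln W_i\le\ln N+\frac{\eta S}{m_i+1}.$$

In every epoch $S_I\le\Lambda+4\le2\Lambda$. Thus $\eta S_I\le\mu$ and $\ln(1+\eta S_I)\ge\eta S_I/(1+\mu)$. Let $S(i,g)$ be the sum of $r_j^2$ over the samples whose interval on axis $i$ has $g$ inside it. Since $w_i(g)\le W_i$,

$$S(i,g)\le(1+\mu)\Big(\frac{S}{m_i+1}+\frac{\ln N}{\eta}\Big).$$

Every unclean sample is counted in $S(i,g)$ for some cut of $f$. Sum over these cuts, and use $(1+\mu)\rho\le\rho+\mu$ and $(1+\mu)/\eta\le4\Lambda/\mu$. ∎

**Theorem 1:** Let $d\in\{0,1\}$, $\rho+3\mu<1$, and $\bar m=\max_i(m_i+1)$. For every $f\in\mathcal F_d(\mathbf k)$, every $T$, all inputs in $X_N$, and all real disturbances, the algorithm satisfies

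$$\sum_{j=1}^Te_j^2\le\frac1{1-\rho-3\mu}\left(\sum_{j=1}^Tv_j^2+\frac{4K}{\mu}+\frac{16K\bar m\ln N}{\mu^3}\right). \tag{4}$$

Consequently, $\Gamma\le1/(1-\rho)$ whenever $\rho<1$.

*Proof:* Put $\lambda=\rho+3\mu$. By the Cauchy–Schwarz inequality, $(r_j-v_j)^2\le r_j^2/\lambda+v_j^2/(1-\lambda)$. Hence

$$(1-\lambda)E_u\le(1/\lambda-1)S_u+V_u.$$

Together with Lemma 1, this gives

$$(1-\lambda)E\le E_c+(1-\lambda)E_u\le V-(1-2\mu)S+\frac{S_u}{\lambda}+\mu\Lambda.$$

Insert Lemma 2. Because $(\rho+\mu)/\lambda=1-2\mu/\lambda\le1-2\mu$, the total coefficient of $S$ is nonpositive. Therefore

$$(1-\lambda)E\le V+\mu\Lambda+\frac{4\kappa\Lambda\ln N}{\mu\lambda}.$$

Finally, $\kappa\le\rho\bar m\le\lambda\bar m$ and $\Lambda=4K/\mu^2$. ∎

Theorem 1 has the following consequences.

1) If the disturbance has finite energy, then $e_j\to0$. Neither persistent excitation nor a good initial partition is needed.
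2) If $k_i=k$ and $m_i=nk$, every gain above $nk+1$ is achieved.
3) If $m_i+1\ge2nk_i$, every gain above $2$ is achieved.

## IV. LOWER BOUNDS

The lower bounds cover a wider class of filters. We say that $h:X_N\to\mathbb R$ has *$m_i$ marks on axis $i$* if there are $m_i$ real numbers with the following property. Whenever $a<b$ are integers in $[0,N]$ and $(a,b)$ contains no mark, the restriction of $h$ to any line parallel to axis $i$ has the form

$$c+c'\max(x_i-t,0),\qquad x_i\in\{a,\dots,b\}, \tag{5}$$

for some real $c,c',t$. For a grid model of either order, the midpoints of the cuts serve as marks. For a zero-order trapezoidal model with $P$ sets per input, the right ends of the $P-1$ ramps serve as marks, however wide the ramps are.

Given $\gamma\ge0$, put $M=2+\sqrt\gamma$. For a random model $f$, define

$$\Delta(h,x,y)=\mathbb E\big[(f(x)-h(x))^2-\gamma(y-f(x))^2\big].$$

The first lemma is an averaging argument in the spirit of Angluin's approximate fingerprints [13].

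**Lemma 3:** Let $f$ be random in a finite family of models bounded by $1$, and let $c>0$. Suppose that every $h$ permitted to the filter with $|h|\le M$ admits a pair $(x,y)$ with $\Delta(h,x,y)\ge c$. Then the filter does not achieve gain $\gamma$ on this family.

*Proof:* If $|h(x)|>M$ for some $x$, then $\Delta(h,x,0)\ge(M-1)^2-\gamma\ge1$. So at each time we can present a pair with $\Delta(h_j,x(j),y(j))\ge\min(c,1)$. These data do not depend on $f$. For each $T$, some member of the family therefore has $\sum e_j^2-\gamma\sum v_j^2\ge\min(c,1)T$, which contradicts (1). ∎

Our constructions use the *levels* $\xi_l=R^l$, $l\ge0$, for an integer $R\ge2$. We always take $N$ at least as large as the highest level used.

**Lemma 4:** Let $|h|\le M$. Suppose that, on each axis, the coordinates of $x$ and $x'$ are either equal, or are $\xi_a$ and $\xi_b$ in some order, where $a<b$ and $(\xi_a,\xi_{b+1})$ contains no mark. Then

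$$|h(x)-h(x')|\le\frac{2nM}{R-1}.$$

*Proof:* Change one coordinate at a time and use (5) on $[\xi_a,\xi_{b+1}]$. If $t\ge\xi_b$, the value does not change. Otherwise $|c'|(R-1)\xi_b\le2M$, and the value changes by at most $|c'|\xi_b\le2M/(R-1)$. ∎

### A. The Exact Threshold

**Theorem 2:** Let $n,k\ge1$, $d\in\{0,1\}$, and $k_i=k$, $m_i=m$ for all $i$. Then

$$\Gamma<\infty\iff m\ge nk.$$

If $m<nk$, then for every $\gamma$ and all sufficiently large $N$, no deterministic filter whose models have at most $m$ marks per axis achieves gain $\gamma$ on $\mathcal F_0(\mathbf k)$. If also $d=0$, then

$$\Gamma_N\ge\frac{\lfloor N/k\rfloor-2n}{32n}. \tag{6}$$

*Proof:* If $m\ge nk$, then $\rho<1$ and Theorem 1 applies. Let $m<nk$. Choose integers $Q>2n+32n\gamma$ and $R\ge2nM+1$.

*The true models.* For $s$ uniform on $\{1,\dots,Q\}$, take the shifted checkerboard

$$f_s(x)=(-1)^{\#\{(i,c)\,:\ 0\le c<k,\ x_i\ge\xi_{cQ+s}\}}.$$

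It has $k$ cuts per axis.

Fix $h$ with $|h|\le M$. Since $m<nk$, each axis $i$ has a period $(\xi_{c_iQ},\xi_{(c_i+1)Q})$, $0\le c_i<k$, that contains at most $n-1$ marks. Use local coordinates $u_i\in\{0,\dots,Q\}$, meaning $x_i=\xi_{c_iQ+u_i}$. Then

$$f_s(x)=(-1)^{\sum_ic_i}\prod_i\chi_s(u_i), \tag{7}$$

where $\chi_s(u)=-1$ for $u\ge s$ and $\chi_s(u)=1$ otherwise. Call step $u\in\{1,\dots,Q\}$ of axis $i$ *marked* if a mark of the chosen period lies in $(\xi_{c_iQ+u-1},\xi_{c_iQ+u}]$.

*Covering the shifts by one unmarked interval from each axis.* We use a moving-knife argument (compare [14]). List the marked steps of axis $i$ in order and pad the list with $Q+1$, obtaining

$$0=z_{i,0}\le z_{i,1}\le\dots\le z_{i,n}=Q+1.$$

Set $t_0=0$. At stage $l=1,\dots,n$, let $\pi(l)$ be an unused axis with the largest $z_{i,l}$, and set $t_l=\max(t_{l-1},z_{\pi(l),l})$. Then $t_n=Q+1$. Also $z_{\pi(l),l-1}\le t_{l-1}$: this is trivial for $l=1$, and for $l>1$ axis $\pi(l)$ was available at the previous stage. Hence axis $\pi(l)$ has no marked step strictly between $t_{l-1}$ and $t_l$.

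*Two points with nearly certain, opposite values.* Put $a_l=\min(t_{l-1},Q)$ and $b_l=\max(a_l,t_l-2)$. These differ from $t_{l-1}$ and $t_l$, respectively, by at most $2$. If $b_l>a_l$, then steps $a_l+1,\dots,b_l+1$ of axis $\pi(l)$ are unmarked.

Give $x$ the local coordinate $a_l$ on axis $\pi(l)$ for odd $l$, and $b_l$ for even $l$. Give $x'$ the opposite choices. Lemma 4 yields $|h(x)-h(x')|\le1$.

Replace $a_l$ by $t_{l-1}$ and $b_l$ by $t_l$ in (7). The arguments for $x$ become $t_0,t_2,t_2,t_4,t_4,\dots$, and those for $x'$ become $t_1,t_1,t_3,t_3,\dots$. Repeated factors cancel, while $\chi_s(t_0)=1$ and $\chi_s(t_n)=-1$. The two products are therefore $(-1)^{n+1}$ and $(-1)^n$ for every $s$.

Each replacement changes its factor for at most two values of $s$. So there is a sign $\sigma$ such that each of the equalities

$$f_s(x)=\sigma,\qquad f_s(x')=-\sigma$$

fails for at most $2n$ values of $s$.

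Either $|h(x)-\sigma|\ge1/2$ or $|h(x')+\sigma|\ge1/2$. Present $(x,\sigma)$ in the first case and $(x',-\sigma)$ in the second. Then

$$\Delta\ge\frac14\Big(1-\frac{2n}Q\Big)-\gamma\,\frac{8n}Q>0,$$

and Lemma 3 applies.

For a filter of order $0$, we have $h(x)=h(x')$ without Lemma 4 and without a bound on $h$. We may then use $\xi_l=l$ and $Q=\lfloor N/k\rfloor$, which gives (6). ∎

Three further conclusions follow.

1) *Filters of the true size.* Each $f_s$ is a zero-order trapezoidal model with $P=k+1$ sets per input. For $n\ge2$, no deterministic filter holding such a model with $P$ sets per input achieves one finite gain for all $N$. This includes the algorithms of [1] with trapezoidal sets, for every error nonlinearity, norm, and learning rate.

2) *Noise-free data.* Let $d=0$ and $m<nk$. Each presented pair is exact for all but $2n$ shifts. For $T<\lfloor N/k\rfloor/(2n)$, some $f_s$ therefore has zero disturbance and error energy at least $T/4$. For fixed $n$ and $k$, the worst-case noise-free error energy drops from $\Omega(N)$ at $m=nk-1$ to $O(\ln N)$ at $m=nk$.

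3) *Triangular models.* Suppose that both the process and the filter are zero-order triangular models, with $k$ and $m$ interior knots per input. By Theorem 1 and the Appendix, the gain is bounded in $N$ if $m\ge2nk$. It is unbounded if $m<nk$. To see this, replace each univariate factor of $f_s$ by its linear interpolant at $0$, $N$, and the points $\xi_{cQ+s}$. At points whose coordinates are levels, this changes $f_s$ by at most $2n/R$. The lower bound on $\Delta$ stays positive for large $R$.

### B. The Optimal Gain for Several Inputs

The next theorem allows the filter to move its budget between axes over time.

**Theorem 3:** For $n\ge2$ and $0<\delta<1$ there is $k_0=k_0(n,\delta)$ with the following property. Let all $k_i\ge k_0$, $\delta<\rho_0\le1$, and $\gamma<1/(1-\rho_0+\delta)$. For all sufficiently large $N$, no deterministic filter achieves gain $\gamma$ on $\mathcal F_0(\mathbf k)$ if the numbers $m_i(j)$ of marks of $h_j$ always satisfy

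$$\sum_i\frac{k_i}{m_i(j)+1}\ge\rho_0.$$

Consequently, if all $k_i\ge k_0$, then for $d\in\{0,1\}$ and every $\mathbf m$,

$$\max(1-\rho,0)\ \le\ \frac1\Gamma\ \le\ \max(1-\rho,0)+\delta. \tag{8}$$

*Proof:* Lemma 2 adds the contributions of the $n$ axes. We show that this addition is essentially tight, by building a random model whose cuts enter some cell of the filter along different axes on almost disjoint events. The indexing by words below is borrowed from long-code constructions in hardness of approximation (see, e.g., [15]). Set

$$\epsilon=\frac\delta{5n},\qquad q=\lceil1/\epsilon\rceil,\qquad \beta=\frac\epsilon{q^2},\qquad D=\Big\lceil\frac2{\beta\epsilon^2}\Big\rceil.$$

*Step 1: A random grid.* Axis $i$ consists of $B_i=\lfloor k_i/(q^{D+1}+1)\rfloor$ consecutive *blocks*. Each block has one *strip* for every word $p\in\mathbb Z_q^D$. Each strip has $q^2$ consecutive *sites*.

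Number the sites along the axis by $\nu=1,2,\dots$. Site $\nu$ owns the gap just below $\xi_{2\nu-1}$. If $\nu$ ends a block other than the last, place a permanent cut just below $\xi_{2\nu}$. The permanent cuts divide $X_N$ into *regions*, one for each $n$-tuple of blocks.

Draw $\omega$ uniformly from $\{1,\dots,D\}$. The $t$th site of a strip with word $p$ is *active* if $t\equiv p_\omega\pmod q$. Cut the gap of every active site. Each strip has $q$ active sites, so axis $i$ has at most $k_i$ cuts. For $k_0$ large, axis $i$ has at least $(1-\epsilon)k_i/q$ strips.

*Step 2: Tests and consequents.* A *test* specifies, for each axis, a word $p^i$, a start $t_i\in\{1,\dots,q^2\}$, and a length $0\le\ell_i\le q$ with $t_i+\ell_i-1\le q^2$. The number $L$ of tests does not depend on $\mathbf k$.

Assign one test to each region so that the following holds:

$(*)$ If at least a fraction $\beta/2$ of the blocks is selected on each axis, then every test occurs in the product of the selections.

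A uniformly random assignment violates $(*)$ with probability at most

$$L\,2^{\sum_iB_i}\exp\Big(-\frac{(\beta/2)^n}{L}\prod_iB_i\Big).$$

Since $n\ge2$, this is less than $1$ for $k_0$ large. Fix an assignment satisfying $(*)$.

In a region, its test selects on each axis the run of $\ell_i$ sites that begins at position $t_i$ of the strip with word $p^i$. Let $\nu_i$ be the number of the site at that position. Define

$$x_i^-=\xi_{2\nu_i-2},\qquad x_i^+=\begin{cases}\xi_{2(\nu_i+\ell_i-1)-1},&\ell_i\ge1,\\ x_i^-,&\ell_i=0.\end{cases}$$

Both points lie in the region. In each region, let $f_\omega=0$ on the cell of the random grid that contains $x^-$, and let $f_\omega=1$ elsewhere. Then $f_\omega\in\mathcal F_0(\mathbf k)$ and $f_\omega(x^-)=0$. Moreover, $f_\omega(x^+)=1$ exactly when one of the $n$ runs contains an active site. This family does not depend on the filter.

*Step 3: Many runs avoid the marks.* Fix a permitted $h$ with $|h|\le M$ and $m_i$ marks on axis $i$. Put $\rho_i=\min\{1,k_i/(m_i+1)\}$, so that $\sum_i\rho_i\ge\rho_0$. Call site $\nu$ *spoiled* if $(\xi_{2\nu-2},\xi_{2\nu}]$ contains a mark.

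Since $m_i\le k_i/\rho_i$, a strip has on average at most $q/((1-\epsilon)\rho_i)$ spoiled sites. By Markov's inequality, at least a fraction $\epsilon$ of the strips have at most $z=q/((1-\epsilon)^2\rho_i)$ of them. As $z\ge q\ge1/\epsilon$, each such strip has an unspoiled run of length at least

$$\frac{q^2}{z+1}-1\ \ge\ q(1-\epsilon)^3\rho_i-1\ \ge\ q(\rho_i-4\epsilon).$$

Let $\ell_i=\max\{0,\lceil q(\rho_i-4\epsilon)\rceil\}$. For some start $t_i$, at least a fraction $\beta$ of the strips have an unspoiled run of length $\ell_i$ beginning at $t_i$. Call these strips *good*.

Let $U_i$ be the set of words whose strip is good in at least a fraction $\beta/2$ of the blocks. Then $U_i$ has density at least $\beta/2$ in $\mathbb Z_q^D$.

*Step 4: Almost disjoint events.* Let $J_i=\{t_i,\dots,t_i+\ell_i-1\}\subseteq\mathbb Z_q$. Choose shifts $o_i$ that lay the arcs $J_i-o_i$ end to end. Their union $J$ has density

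$$\min\Big\{1,\sum_i\ell_i/q\Big\}\ge\rho_0-4n\epsilon.$$

Draw a uniform word $p$. Let $p^i\in U_i$ be nearest to $p+(o_i,\dots,o_i)$ in Hamming distance, and let $Z_i$ be that distance.

By the Efron–Stein inequality [16], a function of $D$ independent variables that changes by at most $1$ when one variable changes has variance at most $D$. Hence

$$\frac\beta2(\mathbb EZ_i)^2\le\Pr(Z_i=0)(\mathbb EZ_i)^2\le\operatorname{Var}Z_i\le D,$$

and so $\mathbb EZ_i\le\epsilon D$.

Apart from at most $\sum_iZ_i$ indices $\omega$, the relation $p_\omega\in J$ implies $p^i_\omega\in J_i$ for some $i$. Averaging over $p$, we find words $p^i\in U_i$ with

$$u:=\Pr_\omega\big(p^i_\omega\in J_i\text{ for some }i\big)\ \ge\ \rho_0-5n\epsilon=\rho_0-\delta=:u_0.$$

By $(*)$ and the definition of $U_i$, the test $(p^i,t_i,\ell_i)_i$ occurs in a region where all its runs are unspoiled. In that region, $f_\omega(x^-)=0$ and $f_\omega(x^+)$ is a Bernoulli variable with mean $u$.

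*Step 5: The disturbance.* Let $\tau=(1-\gamma(1-u_0))/8>0$, and take $R\ge1+2nM/\tau$. Neither choice depends on $h$. Lemma 4 gives $|h(x^+)-h(x^-)|\le\tau$.

If $|h(x^-)|\ge\tau$, then $\Delta(h,x^-,0)\ge\tau^2$. Otherwise $|h(x^+)|\le2\tau$, and

$$\Delta(h,x^+,u)\ge u(1-4\tau)-\gamma u(1-u)\ge4\tau u_0. \tag{9}$$

Lemma 3 proves the first claim.

The left inequality in (8) follows from Theorem 1. For the right inequality, take $\rho_0=\min(\rho,1)$ if $\rho>\delta$. If $\rho\le\delta$, it suffices that $\Gamma\ge1$. This follows from Lemma 3 with the equally likely constant models $\pm1$ and $y=0$. ∎

**Corollary 1:** Fix $n\ge2$, $d\in\{0,1\}$, and $\gamma>1$. Consider deterministic order-$d$ grid filters, with cuts freely reallocated between axes. As $\min_ik_i\to\infty$, the least number of rules that suffices for gain $\gamma$ on $\mathcal F_d(\mathbf k)$ for every $N$ is

$$(1+o(1))\Big(\frac{n\gamma}{\gamma-1}\Big)^n\prod_i(k_i+1).$$

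*Proof:* For any $A>n\gamma/(\gamma-1)$, the choice $m_i+1=\lceil Ak_i\rceil$ gives $\rho<1-1/\gamma$, and Theorem 1 applies.

Now let $0<A<n\gamma/(\gamma-1)$, and suppose that $\prod_i(m_i(j)+1)\le A^n\prod_ik_i$ at all times. The arithmetic–geometric mean inequality gives $\sum_ik_i/(m_i(j)+1)\ge n/A>1-1/\gamma$. Apply Theorem 3 with $\rho_0=\min(1,n/A)$ and small $\delta$. ∎

### C. The Optimal Gain for One Input

**Theorem 4:** For $n=1$, $d\in\{0,1\}$, and all $m\ge k\ge1$,

$$\Gamma=\frac{m+1}{m+1-k}.$$

*Proof:* Theorem 1 gives the upper bound. Let $\gamma<1/(1-\rho)$, $\tau=(1-\gamma(1-\rho))/8$, and $0<\zeta<\tau$.

Use $m+1$ sites as in Theorem 3, and activate a uniformly random set of $k$ of them. Let $f=0$ before the first cut. From the cut of an active site $\nu$ to the next cut, or to the end of the axis, let $f=a_\nu:=\zeta^{m+1-\nu}$. Choose $R$ with $2M/(R-1)\le\tau\zeta^m$.

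Any $h$ with $|h|\le M$ and at most $m$ marks leaves some site $\nu$ unspoiled. Put $x^-=\xi_{2\nu-2}$ and $x^+=\xi_{2\nu-1}$, and measure all values in units of $a_\nu$. Then $|h(x^+)-h(x^-)|\le\tau$ and $0\le f(x^-)\le\zeta$. Also, $f(x^+)$ is within $\zeta$ of the indicator that $\nu$ is active, which has mean $\rho$.

If $|h(x^-)|\ge\tau$, then $\Delta(h,x^-,0)\ge(\tau-\zeta)^2-\gamma\zeta^2$. Otherwise, as in (9), $\Delta(h,x^+,\rho)\ge4\tau\rho-O(\zeta)$, with an implied constant that depends only on $\gamma$. Both bounds are positive for small $\zeta$. Restoring the units multiplies them by at least $\zeta^{2m}$, and Lemma 3 applies. ∎

## V. SOME REMARKS

1) Theorem 2 is consistent with [1, Theorem 1]. It shows that the mismatch of the membership functions, which that theorem includes in the disturbance, cannot be removed from it with a gain that is uniform in $N$.

2) The obstacle is the size of the displayed model, since the lower bounds allow unlimited memory and computation. With one rule for every point of $X_N$, ordinary LMS has gain $1$.

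3) For filters of order $0$, the gain below the threshold grows at least linearly in $N$. For filters of order $1$, or with wide ramps, our proof needs $N$ at least exponential in $\gamma$. It does not show that the loss is large at practical resolutions. The constant $k_0$ and the additive constant in (4) are also large.

4) For $n\ge2$ and small $k_i$, we have not determined the exact finite values of $\Gamma$, nor the threshold for unequal budgets. For filters restricted to triangular sets and counted by knots, the threshold is located only between $nk$ and $2nk$.

## VI. CONCLUSION

With quantized inputs, a bounded grid model with an unknown partition can be filtered robustly by LMS and a multiplicative update of the cuts, while the filter holds a grid rule base at every instant. The ratio $\rho=\sum_ik_i/(m_i+1)$ governs the gain that is attainable uniformly in the quantization. For $\rho<1$, this gain is at most $1/(1-\rho)$, with equality for one input and in the limit of large true models. For a process with $P$ fuzzy sets on each of $n$ inputs, a deterministic grid filter of the same order needs exactly $n(P-1)+1$ sets per input to keep this gain finite.

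## APPENDIX: TAKAGI–SUGENO MODELS AS GRID MODELS

1) Given a grid, place a ramp on $[g-\frac34,g-\frac14]$ for each cut $g$. This defines a trapezoidal partition of unity with one set per interval, whose knots are at least a quarter of a quantization step apart. At each point of $X_N$ exactly one rule fires. A grid model is therefore a Takagi–Sugeno model with constant or multi-affine consequents.

2) Consider a zero-order Sugeno model with product conjunction and triangular or trapezoidal partitions of unity. Suppose it has $k_i$ interior knots on axis $i$, at arbitrary real positions. Its output is multi-affine between knots. Cutting gap $\lceil t\rceil$ for each knot $t$ shows that its restriction to $X_N$ is an order-$1$ grid model with at most $k_i$ cuts on axis $i$. It belongs to $\mathcal F_1(\mathbf k)$ if its consequents lie in $[-1,1]$.

3) Conversely, take an order-$1$ grid model with $m_i$ cuts, and put the peak of a triangular set at each endpoint of each interval. Use the model's values at these peaks as consequents. The resulting zero-order Sugeno model has at most $2m_i$ interior knots on axis $i$ and agrees with the grid model on $X_N$.
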